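# A TAYLOR SERIES CRITERION FOR THE CONVERGENCE OF THE CONTINUOUS GRADIENT PROJECTION METHOD WITH SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanabe's gradient projection flow is studied for $C^\infty$ problems satisfying the usual rank condition. An integer $\delta(p)$ is attached to each feasible point $p$. It is the largest dimension of a component of the formal critical locus at $p$ that contains a real formal arc. If $\delta\le1$ at one limit point of a trajectory, then the trajectory has finite length and converges. Neither analyticity nor isolation of critical points is required. When the Hessian has nullity at most three, this condition is also necessary for the Taylor series to guarantee convergence. A bounded trajectory that does not converge has a limit set of dimension at most $\max\delta-1$, and this bound is attained. The convergence theorem carries over to bounded Runge–Kutta iterates with small steps and restoration of feasibility.

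## 1. Introduction

Consider the maximization of a function $f$ under nonlinear equality and inequality constraints. Tanabe [17] replaced the feasible region by a manifold and followed the projected gradient of $f$ on it. His main result, Theorem 5 of [17], says that the limit set $\Gamma$ of a bounded nonconstant trajectory is a compact connected subset of the boundary of the critical set. He deduced convergence to one point when the critical points are isolated.

Without isolation, convergence can fail even for $C^\infty$ data [15]. It is known to hold for analytic data (Łojasiewicz [13]), for data definable in an o-minimal structure (Kurdyka [12]), and when the Hessian has nullity at most one (Hale and Raugel [9]). Recent convergence theorems for other constrained dynamics also rest on analyticity [3, 4].

We ask which Taylor series force convergence for *all* smooth functions that share them. For $C^\infty$ data and the invariant $\delta$ defined in §2, we prove the following.

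1) If $\delta(p)\le1$ at one point $p\in\Gamma$, the trajectory has finite length and converges to $p$ (Theorem 5).

2) If a bounded trajectory does not converge, then $\dim\Gamma\le\max_\Gamma\delta-1$ (Theorem 8). The bound is attained.

3) If the Hessian at $p$ has nullity at most three, the Taylor series at $p$ forces convergence if and only if $\delta(p)\le 1$ (Theorem 10).

Since $\delta$ never exceeds the nullity, 1) contains the nullity one criterion for smooth data. It also applies in every dimension to functions with zero Hessian that satisfy no Kurdyka–Łojasiewicz inequality. With two degrees of freedom it applies unless all derivatives of $f$ on the manifold vanish at every point of $\Gamma$. It does not contain the theorems of [12, 13], because an analytic function may have $\delta\ge2$.

We compare a trajectory with the *talweg*, the set where the gradient is smallest on each level. This idea is due to Kurdyka [12] and D'Acunto and Kurdyka [8], who treat definable and polynomial functions. The associated integrability condition is studied by Bolte, Daniilidis, Ley and Mazet [7]. The use of the preparation theorem to measure smooth zero sets follows Bär [5]. The new step is to show that the Taylor series alone can make a suitably weighted talweg have finite length.

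## 2. The Statement of the Problem

Let the constraints be $g_j(x)=0$, $j=1,\dots,r$, and $g'_{r+j}(x)\ge0$, $j=1,\dots,s$, where $x\in R^n$. As in [17], put $X=(x,x_{n+1},\dots,x_{n+s})$ and
$$g_{r+j}(X)=g'_{r+j}(x)-x_{n+j}^2,\qquad G=(g_1,\dots,g_{r+s}),\qquad V=G^{-1}(0).$$

**Assumption.**

1) The objective and constraint functions are smooth, that is, of class $C^\infty$.

2) The Jacobian matrix $J_G$ has rank $r+s$ on the nonempty set $V$.

Thus $V$ is a manifold of dimension $d=n-r$, and we take $d\ge1$. The system under study is
$$dX/dt=\Psi(X)\equiv\nabla f-J_G^t\Lambda,\qquad \Lambda=(J_GJ_G^t)^{-1}J_G\nabla f. \tag{1}$$
The field $\Psi$ is the gradient of $f$ on $V$ for the induced metric. By Theorem 4 of [17], $V$ is invariant, $df/dt=\|\Psi\|^2$, and a nonconstant solution never meets a critical point. Solutions are continued maximally in positive time.

Let $z=(z_1,\dots,z_d)$ be a chart of $V$ centred at $p$. Let $\mathcal E$ be the ring of smooth germs at $0$, and let $\mathcal F=R[[z]]$, with maximal ideal $\mathfrak m$. A hat denotes the Taylor series. By Borel's theorem every series is the Taylor series of a smooth germ. A germ is *flat* if its series is zero.

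An *arc* is a nonzero $c\in R[[\tau]]^d$ with $c(0)=0$. A prime ideal *carries an arc* if there is an arc on which all its elements vanish. For an ideal $\mathfrak b\subset\mathcal F$ put
$$\delta(\mathfrak b)=\max\{\dim\mathcal F/\mathfrak q:\ \mathfrak q\supset\mathfrak b\text{ is a prime that carries an arc}\},$$
with $\delta(\mathfrak b)=0$ if there is no such prime. Here $\dim$ is the Krull dimension.

Write $f_i=\partial f/\partial z_i$ and $J=(f_1,\dots,f_d)\subset\mathcal E$. We define
$$\delta(p)=\delta(\hat J).$$
This number does not depend on the chart. If $p$ is critical and the Hessian of $f$ on $V$ has nullity $\nu$ at $p$, then $\hat J$ contains $d-\nu$ series with independent linear parts. Hence
$$\delta(p)\le\dim\mathcal F/\hat J\le\nu .$$

## 3. Theoretical Bases

In local arguments, $\nabla$ and $|\cdot|$ refer to the coordinates $z$. On compact parts of a chart, $|\nabla f|$ and $\|\Psi\|$ are comparable.

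Call a series *elliptic* if a smooth representative $h$ satisfies $|h(z)|\ge c|z|^N$ near $0$ for some $c>0$ and $N$. Every representative then does so. Products of elliptic series are elliptic, and an elliptic series vanishes on no arc.

We use the real Nullstellensatz for formal series [16, Chapter IV] in the following form. *A prime ideal of $\mathcal F$ that carries no arc contains a series $|z|^{2N}+\sum a_i^2$.* Such a series is elliptic.

**Lemma 1.** Let $e\ge0$. Then $\delta(\mathfrak b)\le e$ if and only if there are an elliptic series $h$ and an ideal $\mathfrak a$ with $h\mathfrak a\subset\mathfrak b$ and $\dim\mathcal F/\mathfrak a\le e$. (The unit ideal is allowed.)

*Proof.* Suppose $h$ and $\mathfrak a$ exist. A prime over $\mathfrak b$ that carries an arc does not contain $h$. It therefore contains $\mathfrak a$ and has dimension at most $e$.

Conversely, let $\delta(\mathfrak b)\le e$. Each minimal prime of $\mathfrak b$ of dimension greater than $e$ contains an elliptic series. Let $h_0$ be the product of these series, and let $\mathfrak a_0$ be the product of the remaining minimal primes. Then $h_0\mathfrak a_0\subset\sqrt{\mathfrak b}$, so $h_0^M\mathfrak a_0^M\subset\mathfrak b$ for some $M$. ∎

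**Lemma 2.** Let $I\subset\mathcal E$ be finitely generated, with $\delta(\hat I)\le e$ and $1\le e\le d$. Let $Z$ be its zero set in a sufficiently small neighbourhood of $0$.

1) There are linear coordinates $z=(u,y)\in R^e\times R^{d-e}$, a germ $h$ with no zeros outside $0$, and germs $P_j(u,y_j)$ such that
$$hP_j\in I,\qquad j=1,\dots,d-e. \tag{2}$$
The $P_j$ are monic polynomials in $y_j$, of a common degree $D\ge1$, with coefficients smooth in $u$.

2) The set $Z\setminus\{0\}$ is covered by countably many smooth graphs $y=\psi(u)$.

3) If $e=1$, then $Z$ has finite one-dimensional Hausdorff measure $\mathcal H^1$.

*Proof.* Take $h$ and generators $a_k$ of $\mathfrak a$ from Lemma 1, and choose smooth representatives. Each $ha_k$ differs from an element of $I$ by a flat germ $\varphi_k$. By ellipticity, $\varphi_k/h$ is smooth and flat. Replacing $a_k$ by $a_k-\varphi_k/h$, we obtain an ideal $A\subset\mathcal E$ with $hA\subset I$ and $\hat A=\mathfrak a$.

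The linear forms belonging to a nonmaximal prime constitute a proper subspace. Avoiding finitely many such subspaces at each step, we find independent linear forms $u_1,\dots,u_e$ such that $\mathfrak a+(u)$ contains a power of $\mathfrak m$. By Nakayama's lemma, $\mathcal E/(A+(u))$ is then finite-dimensional over $R$.

Malgrange's preparation theorem [14, Chapter V] says that, in this situation, $\mathcal E/A$ is a finitely generated module over the smooth germs in $u$. The Cayley–Hamilton theorem, applied to multiplication by $y_j$, gives monic polynomials $P_j\in A$. Multiplication by powers of $y_j$ makes their degrees equal. This proves 1).

At a point of $Z\setminus\{0\}$, let $m_j\ge1$ be the multiplicity of $y_j$ as a root of $P_j(u,\cdot)$. The point lies in the set
$$\{\partial_{y_j}^{m_j-1}P_j=0,\ \ \partial_{y_j}^{m_j}P_j\ne0\ \text{ for all }j\}.$$
This set is locally a smooth graph over $u$, which gives 2).

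If $e=1$, every linear form outside a finite union of proper subspaces can serve as $u$. Choose coordinates $z_1,\dots,z_d$ all of which can serve. By 1), each hyperplane $z_i=\text{const}$ meets $Z$ in a uniformly bounded number of points. By 2), $Z\setminus\{0\}$ is a countable disjoint union of Borel subsets of smooth curves. Applying the area formula on each curve and summing, we get
$$\mathcal H^1(Z)\le C\sum_{i=1}^d\int\#\bigl(Z\cap\{z_i=a\}\bigr)\,da<\infty .\qquad ∎$$

The next lemma is of Bertini type. For parameters $\theta=(c_i,b_{ij})_{1\le i,j\le d}$ put
$$q_\theta(z)=\sum_{i=1}^d\Bigl(c_i+\sum_{j=1}^d b_{ij}z_j\Bigr)f_i(z)^2 .$$

**Lemma 3.** Let $d\ge2$ and $\delta(\hat J)\le1$. For each of the following two families, $\delta(\hat I_\theta)\le1$ for almost every real parameter $\theta$:

(a) $I_\theta=(f_j+\theta_jf_1:\ 2\le j\le d)$, where $\theta=(\theta_2,\dots,\theta_d)$;

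(b) $I_\theta=(f_i\,\partial_lq_\theta-f_l\,\partial_iq_\theta:\ 1\le i,l\le d)$.

*Proof.* We omit hats. First regard the parameters as indeterminates. Let $K=R(\theta)$, let $\mathcal A=K[[z]]$, and let $I\subset\mathcal A$ be the ideal with the stated generators. Take an elliptic $h$ and an ideal $\mathfrak a$ for $J$ from Lemma 1, with $e=1$. We claim that
$$\dim\mathcal A/\mathfrak q\le1\quad\text{for every prime }\mathfrak q\supset I\text{ with }h\notin\mathfrak q. \tag{3}$$

If $\mathfrak q\supset J$, then $\mathfrak q\supset\mathfrak a$. For some $\lambda_0\in\mathfrak m$, the ideal $\mathfrak a+(\lambda_0)$ contains a power of $\mathfrak m$. This proves (3) in that case.

Suppose $\mathfrak q\not\supset J$. It suffices to find $d-1$ elements $H_l\in\mathfrak q$ and $d-1$ derivations $D_j$ of $\mathcal A$ with $\det(D_jH_l)\notin\mathfrak q$. Indeed, the $H_l$ are then linearly independent in $\mathfrak q\mathcal A_{\mathfrak q}/\mathfrak q^2\mathcal A_{\mathfrak q}$. Since $\mathcal A_{\mathfrak q}$ is regular, $\mathfrak q$ has height at least $d-1$. Derivatives with respect to parameters will act on series coefficient by coefficient.

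In case (a) we must have $f_1\notin\mathfrak q$. Take $H_l=f_l+\theta_lf_1$ and $D_j=\partial/\partial\theta_j$ for $j,l\ge2$. The matrix $(D_jH_l)$ is $f_1$ times the identity.

In case (b), choose $i$ with $f_i\notin\mathfrak q$. For $j,l\ne i$ take
$$H_l=f_i\,\partial_lq_\theta-f_l\,\partial_iq_\theta,\qquad D_j=\frac{\partial}{\partial b_{ij}}-z_j\frac{\partial}{\partial c_i}.$$
For every index $k$,
$$D_j(\partial_kq_\theta)=\partial_k(z_jf_i^2)-z_j\,\partial_k(f_i^2).$$
This equals $f_i^2$ if $k=j$ and is zero otherwise. Hence $(D_jH_l)$ is $f_i^3$ times the identity, and (3) is proved.

Let $\mathfrak c$ be a sufficiently high power of the product of the minimal primes of $I$ that do not contain $h$. By (3), there are integers $M,N$ and a series $\lambda\in\mathcal A$ without constant term such that
$$h^M\mathfrak c\subset I,\qquad z_1^N,\dots,z_d^N\in\mathfrak c+(\lambda).$$
In terms of generators, these inclusions are finitely many identities among finitely many series. The series have countably many coefficients in $K$. For almost every real $\theta$, none of their denominators vanishes.

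Evaluation at such a $\theta$ preserves the identities. It gives an ideal $\mathfrak c_\theta\subset\mathcal F$ with $h^M\mathfrak c_\theta\subset I_\theta$ and $\dim\mathcal F/\mathfrak c_\theta\le1$. Lemma 1 now applies. ∎

For a compact set $Q$ in the domain of $f$, put
$$\rho_Q(v)=\sup\{1/|\nabla f(z)|:\ z\in Q,\ f(z)=v\},$$
with $1/0=\infty$ and $\sup\emptyset=0$. This function is upper semicontinuous, hence measurable.

**Proposition 4.** Let $f$ be smooth near $0\in R^d$, with $\delta(0)\le1$. Then $0$ has a compact neighbourhood $Q$ such that
$$\int_R\rho_Q(v)\,dv<\infty .$$

*Proof.* By Sard's theorem we may disregard the critical values. For a Borel subset $B$ of a smooth curve, the area formula gives
$$\int_R\ \sum_{z\in B,\ f(z)=v,\ \nabla f(z)\neq0}\frac{dv}{|\nabla f(z)|}\le\mathcal H^1(B), \tag{4}$$
because the derivative of $f$ along the curve is at most $|\nabla f|$ in absolute value. This settles $d=1$.

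We proceed by induction on $d$. Note that $\rho_{Q'\cup Q''}\le\rho_{Q'}+\rho_{Q''}$. The induction hypothesis therefore gives integrability in dimension $d-1$ on every compact set at all of whose points $\delta\le1$.

*The interior.* By Lemma 3(b), choose $\theta$ with all $c_i>0$ and $\delta(\hat I_\theta)\le1$. Near $0$, the function $q=q_\theta$ is comparable to $|\nabla f|^2$. Let $\Theta$ be the set where $\nabla q$ and $\nabla f$ are linearly dependent. By Lemma 2, near $0$ it has finite length and is covered by countably many smooth curves. Hence (4) holds with $B=\Theta$.

*The boundary.* The generators in Lemma 3(a) are the derivatives of $f$ along a basis of the hyperplane
$$H_\theta=\Bigl\{z_1=\sum_{j\ge2}\theta_jz_j\Bigr\}.$$
Fix a parameter for which the conclusion of that lemma holds, and take (2) with $e=1$ for this ideal $I_\theta$.

Let $z^0=(u^0,y^0)\ne0$ be close to $0$. Since $h(z^0)\ne0$, the Taylor ideal of $I_\theta$ at $z^0$ contains the series of all the $P_j$. After adjoining $u-u^0$, it contains a power of each $y_j-y_j^0$. Its quotient ring thus has dimension at most one. The Jacobian quotient ring at $z^0$ of the restriction of $f$ to $z^0+H_\theta$ is a further quotient of this ring. So the restriction has $\delta\le1$ at $z^0$.

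Almost every $\theta$ has this property, so we can choose $d$ such hyperplanes with independent normals. Let $Q$ be a parallelepiped centred at $0$ with facets parallel to them, small enough for all the preceding statements to hold. For a facet $F$, let $\rho^F$ be the function $\rho$ formed on $F$ from the restriction of $f$ to the hyperplane of $F$. By induction, each $\rho^F$ is integrable.

*Conclusion.* Let $v\in f(Q)$ be a regular value, and let $z_v$ minimize $q$ on $Q\cap\{f=v\}$. Then $\rho_Q(v)\le C/|\nabla f(z_v)|$, with $C$ independent of $v$. If $z_v$ lies on a facet $F$, then $1/|\nabla f(z_v)|\le\rho^F(v)$. Otherwise $z_v\in\Theta$ by the multiplier rule. Therefore
$$\rho_Q(v)\le C\sum_F\rho^F(v)+C\sum_{z\in\Theta\cap Q,\ f(z)=v}\frac1{|\nabla f(z)|}.$$
The right-hand side is integrable. ∎

We can now prove the convergence theorem.

**Theorem 5.** Let $p\in V$ satisfy $\delta(p)\le1$.

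1) There are a compact neighbourhood $Q\subset V$ of $p$ and a continuous nondecreasing function $W$ on $R$ such that every arc of a solution of (1) lying in $Q$ satisfies
$$\int_{t_0}^{t_1}\|\Psi(X(t))\|\,dt\le W\bigl(f(X(t_1))\bigr)-W\bigl(f(X(t_0))\bigr). \tag{5}$$

2) Every solution that has $p$ as a limit point is defined for all $t\ge0$, has finite length, and converges to $p$. In that case $p$ is a critical point.

*Proof.* Take $Q$ from Proposition 4, and choose $C$ with $|\nabla f|\le C\|\Psi\|$ on $Q$. Put $W(v)=C\int_{-\infty}^v\rho_Q$. On a nonconstant solution we may use $v=f(X(t))$ as the variable. Then $\|\Psi\|\,dt=dv/\|\Psi\|\le C\rho_Q(v)\,dv$, which gives (5).

For 2) we use Łojasiewicz's trapping argument [13]. Choose $\varepsilon>0$ such that $Q$ contains all points of $V$ within distance $\varepsilon$ of $p$. Since $p$ is a limit point, $f(X(t))$ increases to $f(p)$. Choose $t_0$ with
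$$\|X(t_0)-p\|<\varepsilon/2,\qquad W(f(p))-W(f(X(t_0)))<\varepsilon/2 .$$
By (5), the solution cannot reach distance $\varepsilon$ from $p$ after time $t_0$. It therefore exists for all time, and its remaining length is less than $\varepsilon/2$. Its limit is $p$, and the limit of a solution is an equilibrium. ∎

For smooth functions, a local maximum need not be stable; for analytic functions it is [1]. The next corollary gives stability without analyticity and without the isolation hypothesis in Theorem 9 of [17].

**Corollary 6.** If $p$ is a local maximum of $f$ on $V$ and $\delta(p)\le1$, then $p$ is Lyapunov stable. Every solution starting sufficiently near $p$ converges, and its length tends to zero as the initial point tends to $p$.

*Proof.* Shrink $Q$ so that $f\le f(p)$ on $Q$. By (5), a solution starting at $X^0$ travels at most $W(f(p))-W(f(X^0))$ before leaving $Q$. This number tends to zero as $X^0\to p$. So for $X^0$ near $p$ the solution never leaves $Q$, and the assertions follow. ∎

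**Corollary 7.** In Theorem 5, part 2), suppose that the initial point satisfies all the inequalities strictly. Then the $x$-component of $p$ is a Karush–Kuhn–Tucker point. If $f$ and the $g'_j$ are concave and the equality constraints are affine, it is a global maximum.

*Proof.* This is the usual sign argument. The slack components of (1) read
$$dx_{n+j}/dt=2\Lambda_{r+j}(X)\,x_{n+j},$$
and $x_{n+j}(0)\neq0$. If $\Lambda_{r+j}(p)>0$, then $|x_{n+j}(t)|\to\infty$, which is impossible. Thus $-\Lambda_{r+j}(p)\ge0$. The equation $\Psi(p)=0$ gives stationarity and complementarity. In the concave case these conditions are sufficient for global optimality. ∎

For larger values of $\delta$, the limit set is still restricted. In the next theorem, $\dim$ is the topological dimension.

**Theorem 8.** Suppose the limit set $\Gamma$ of a bounded solution contains more than one point. Then each $p\in\Gamma$ has $\delta(p)\ge2$ and has a neighbourhood $U$ with
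$$\dim(\Gamma\cap U)\le\delta(p)-1 .$$
In particular, $\dim\Gamma\le\max_\Gamma\delta-1$.

*Proof.* Theorem 5 gives $e=\delta(p)\ge2$. By Theorem 5 of [17] and its proof, $\Gamma$ consists of critical points and $f$ is constant on it. We may take this constant to be zero.

Apply Lemma 2 to $J$, on a neighbourhood $U$ of $p$. The set $\Gamma\cap U$ is covered by $p$ and countably many compact pieces of $e$-dimensional graphs. We use two facts from [11, Chapters III and IV]. A countable union of closed sets of dimension at most $e-1$ has dimension at most $e-1$. A subset of $R^e$ of dimension $e$ has an interior point.

Suppose $\dim(\Gamma\cap U)\ge e$. These facts give a closed ball $B\subset R^e$ and a smooth graph $\{y=\psi(u):u\in B\}$ contained in $\Gamma\setminus\{p\}$. If $e=d$, the solution would enter an open set of critical points, which is impossible. So $e<d$.

Replace $y$ by $y-\psi(u)$. Then $f(u,0)=0$ for $u\in B$. By (2), $|P_j|\le C|\nabla f|$ near $B\times\{0\}$, and the $P_j$ are still monic of degree $D$. Hence, for each $u\in B$, there is an integer $N$ such that
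$$|\nabla f(u,y)|\ge|y|^D/N\quad\text{for }|y|\le1/N. \tag{6}$$

Let $T_u$ be the Taylor polynomial of degree $D$ of $f(u,\cdot)$ at $0$. The Bochnak–Łojasiewicz inequality [6] states that an analytic germ $T$ with $T(0)=0$ satisfies $|T(y)|\le2|y||\nabla T(y)|$ near $0$. So, after increasing $N$,
$$|T_u(y)|\le 2|y||\nabla T_u(y)|\quad\text{for }|y|\le1/N. \tag{7}$$

For each large $N$, the set of $u\in B$ satisfying (6) and (7) is closed. By Baire's theorem, one of these sets contains an open ball $B'$. For $u\in B'$ and $|y|\le1/N$, Taylor's formula, (7) and (6) give
$$|f|\le 2|y|\bigl(|\nabla f|+C|y|^D\bigr)+C|y|^{D+1}\le C'|y||\nabla f|\le C''|\nabla f|^{1+1/D}.$$

Thus some point of $\Gamma$ has a compact neighbourhood $Q$ with $\rho_Q(v)\le C|v|^{-D/(D+1)}$. Since $\rho_Q$ has bounded support, it is integrable. The proof of Theorem 5 then shows that $\Gamma$ is a single point, a contradiction. The last assertion follows by covering $\Gamma$ with finitely many closed neighbourhoods. ∎

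We turn to the converse. The following lemma is a general form of the spiral construction in [15].

**Lemma 9.** Let $\gamma:[1,\infty)\to V$ be a bounded smooth injective immersion whose limit set $L$ is disjoint from its image. Let $f_*$ be a smooth function on $V$ whose gradient vanishes along $\gamma$. Then there is a smooth function $\varphi$, flat at every point of $L$, such that $\gamma([2,\infty))$ is a trajectory of the gradient system of $f_*+\varphi$. This trajectory has limit set $L$.

*Proof.* The curve is properly embedded in $V\setminus L$. In a bounded tubular neighbourhood of it in $V\setminus L$, let $\sigma$ be the parameter of the foot of the normal geodesic. Along $\gamma$, the gradient of $\sigma$ is $\gamma'/\|\gamma'\|^2$.

Choose a smooth cutoff $\chi$ in the tube, equal to $1$ near $\gamma([2,\infty))$, such that $\operatorname{supp}\chi\cap\{\sigma\le a\}$ is compact in the tube for every $a$. Choose a smooth function $\beta$ with $\beta=1$ on $(-\infty,0]$, $\beta'<0$ on $(0,2)$, and $\beta=0$ on $[2,\infty)$.

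The functions $\varphi_j=-\chi\,\beta(\sigma-j)$, $j\ge0$, extend by zero to smooth functions on $V$ that vanish near $L$. Choose $a_j>0$ so small that $\varphi=\sum a_j\varphi_j$ converges with all its derivatives. Then $\varphi$ is flat on $L$.

Near $\gamma([2,\infty))$, the function $\varphi$ depends only on $\sigma$, and its derivative $-\sum a_j\beta'(\sigma-j)$ is positive. So the gradient of $f_*+\varphi$ along this curve is a positive multiple of $\gamma'$. The solution starting at $\gamma(2)$ therefore traverses the whole curve. ∎

**Theorem 10.** Let $p$ be a critical point at which the Hessian of $f$ on $V$ has nullity at most three. The following are equivalent.

1) $\delta(p)\le1$.

2) For every smooth function $\tilde f$ on $V$ with the same Taylor series at $p$ as $f$, every gradient trajectory of $\tilde f$ that has $p$ as a limit point converges to $p$.

*Proof.* The proof of Theorem 5 applies to any smooth function on $V$. So 1) implies 2).

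Suppose $\delta(p)\ge2$. By the splitting lemma there are coordinates $(u,w)$, with $u\in R^\nu$ and $\nu\in\{2,3\}$, in which
$$f=f(p)+S(w)+\kappa(u).$$
Here $S$ is a nondegenerate quadratic form and $\kappa(0)=0$. The Jacobian ideal of $\hat\kappa$ has the same value of $\delta$ as $\hat J$.

We first construct a smooth function $f_*$ with the same Taylor series at $p$ as $f$, together with a surface of critical points of $f_*$. The surface will be an embedding $\Sigma(\xi,\eta)$ of an open set containing $(0,\xi_0]\times\{0\}$, such that
$$u_1=\xi>0\ \text{ on the surface},\qquad \Sigma(\xi,0)\to p\ \text{ as }\xi\to0 .$$
It suffices to work near $p$ and to join $f_*$ to $f$ by a cutoff.

If $\hat\kappa=0$, replace $\kappa$ by zero and use the $(u_1,u_2)$-plane.

If $\hat\kappa\ne0$, its Jacobian ideal is nonzero. Hence $\nu=3$, and that ideal lies in a prime of height one that carries an arc. This prime is generated by an irreducible series $\pi$.

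A series without constant term belongs to the radical of its Jacobian ideal [10, §7.1]. So $\hat\kappa=\pi\omega$ for some series $\omega$, and $\pi$ divides every $\omega\,\partial_i\pi$. Comparison of orders shows that $\pi$ does not divide all its own partial derivatives. Thus $\pi$ divides $\omega$, and $\hat\kappa=\pi^2\hat g$ for a smooth germ $g$. Let $\Pi$ be a smooth representative of $\pi$.

After permuting coordinates, changing a sign and reparametrizing, the first component of the arc is $\tau^k$. A smooth representative of the arc then gives a curve
$$c(\xi)=(\xi,c_2(\xi),c_3(\xi)),\qquad \xi>0,$$
where $c_2$ and $c_3$ are smooth functions of $\xi^{1/k}$. The function $a(\xi)=\Pi(c(\xi))$ is flat at $\xi=0$.

If $\partial_2\Pi(c(\xi))$ has finite order in $\xi^{1/k}$, put $b=0$. Otherwise put $b(\xi)=e^{-1/\xi}-\partial_2\Pi(c(\xi))$, which is flat. Define
$$\Pi_*(u)=\Pi(u)-a(u_1)+b(u_1)\bigl(u_2-c_2(u_1)\bigr)\quad\text{for }u_1>0,$$
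and $\Pi_*=\Pi$ for $u_1\le0$. Each derivative of $c_2$ grows at most like a power of $1/\xi$. Hence $\Pi_*$ is smooth and has Taylor series $\pi$.

For small $\xi>0$ we have $\Pi_*(c(\xi))=0$ and $\partial_2\Pi_*(c(\xi))\ne0$. By the implicit function theorem, $\{w=0,\ \Pi_*=0\}$ contains a surface along this curve, with parameters $\xi=u_1$ and $\eta=u_3-c_3(u_1)$. It consists of critical points of
$$f_*=f(p)+S(w)+\Pi_*^2\,g .$$
This completes the construction.

For $\sigma\ge1$ put $\xi(\sigma)=\xi_0(\sin^2\sigma+1/\sigma)/3$. Choose a smooth positive function $\eta(\sigma)$ with $\eta'<0$, so small that $\gamma(\sigma)=\Sigma(\xi(\sigma),\eta(\sigma))$ is defined and lies within $1/\sigma$ of $\Sigma(\xi(\sigma),0)$. Then $\gamma$ is an injective immersion with limit set
$$L=\{p\}\cup\Sigma\bigl((0,\xi_0/3]\times\{0\}\bigr),$$
which is disjoint from its image. Lemma 9 gives a function $\tilde f=f_*+\varphi$ for which 2) fails. ∎

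When $s=0$, every smooth function on $V$ extends to $R^n$. The function $\tilde f$ is then an admissible objective for the original constraints.

## 4. Computational Algorithm

The method of [17] integrates (1) by a Runge–Kutta formula. Theorem 5 extends to discrete sequences satisfying the ascent condition of Absil, Mahony and Andrews [2], together with a bound on the step.

**Theorem 11.** Let $X^i\in V$, write $\Delta^i=X^{i+1}-X^i$, and suppose that for some $a,b>0$,
$$f(X^{i+1})-f(X^i)\ge a\|\Psi(X^i)\|\,\|\Delta^i\|,\qquad \|\Delta^i\|\le b\|\Psi(X^i)\|. \tag{8}$$
If the sequence has a cluster point $p$ with $\delta(p)\le1$, then $\sum\|\Delta^i\|<\infty$ and $X^i\to p$.

*Proof.* Take $Q$ and $W$ from Theorem 5, and let $Q'$ be a compact neighbourhood of $p$ in the interior of $Q$. Since $\Psi$ is locally Lipschitz, there is $\tau\in(0,a/4]$ with the following property. Every solution starting in $Q'$ stays in $Q$ for time $b\tau$, and during that time its speed stays between one half and twice its initial speed.

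Let $X^i\in Q'$ and $\Delta^i\ne0$. Follow the solution from $X^i$ for the time $\tau\|\Delta^i\|/\|\Psi(X^i)\|\le b\tau$. This arc has length at least $\tau\|\Delta^i\|/2$. Along it, $f$ rises by at most
$$4\tau\|\Psi(X^i)\|\|\Delta^i\|\le f(X^{i+1})-f(X^i).$$
Hence (5) gives
$$\tfrac{\tau}{2}\|\Delta^i\|\le W(f(X^{i+1}))-W(f(X^i)).$$

The values $f(X^i)$ increase to $f(p)$. Start at an index for which $X^i$ is sufficiently near $p$. Summing the last inequality shows, by induction, that all later iterates stay in $Q'$ and that their total length is finite. ∎

Consider now a consistent explicit Runge–Kutta formula, such as Merson's, with stepsizes $\Delta t_i>0$. Suppose that each step is followed by a return to a nearest point of $V$, and that the iterates remain bounded.

For small steps, the Runge–Kutta point and the exact feasible solution at time $\Delta t_i$ both equal
$$X^i+\Delta t_i\Psi(X^i)+O\bigl(\Delta t_i^2\|\Psi(X^i)\|\bigr).$$
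The same expression therefore holds for $X^{i+1}$. Taylor's formula for $f-\langle\Lambda(X^i),G\rangle$, which agrees with $f$ on $V$, gives
$$f(X^{i+1})-f(X^i)=\Delta t_i\|\Psi(X^i)\|^2\bigl(1+O(\Delta t_i)\bigr).$$

So (8) holds when all stepsizes are below a threshold depending on a compact set containing the iterates. One cluster point with $\delta\le1$ then ensures convergence. Moreover $\sum\Delta t_i\|\Psi(X^i)\|<\infty$, so the limit is critical if $\sum\Delta t_i=\infty$.

## 5. Illustrative Examples

The functions below are written in local coordinates on $V$.

**Example 1.** Let $F$ be the lowest nonzero homogeneous part of $f-f(p)$ at a critical point $p$. Suppose the complex critical set of $F$ has dimension at most one. For a suitable real linear form $\ell$, the homogeneous ideal $(\nabla F,\ell)$ contains $\mathfrak m^N$ for some $N$. Therefore
$$\mathfrak m^N\subset\hat J+(\ell)+\mathfrak m^{N+1}.$$
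Nakayama's lemma gives $\delta(p)\le1$, whatever the higher terms of $f$ may be.

This applies to every nonzero form when $d=2$, and to every square-free form when $d=3$. In any dimension $d\geq2$ it applies to $z_2^3+\dots+z_d^3$.

**Example 2.** Let $f=z_1z_2z_3+\varphi(z)$, where $\varphi$ is any smooth function vanishing to order at least four at $0$. By Example 1, every trajectory accumulating at $0$ has finite length. The Hessian at $0$ is zero.

For $\varphi=e^{-1/z_1^2}\sin(1/z_1)$, critical points with values of both signs accumulate at $0$. Hence no Kurdyka–Łojasiewicz inequality holds there, and $f$ is neither analytic nor o-minimally definable in any chart.

**Example 3.** In three variables, $-(z_1^2+z_2^2+z_3^2)^2$ has $\delta(0)=0$, although its complex critical set is a surface.

In contrast, $-(z_2^2+z_3^2)^2$ has $\delta(0)=2$, although its real critical set is a line. By Theorem 10, a flat perturbation of it has a nonconvergent trajectory accumulating at $0$. Thus neither the real nor the complex dimension of the critical set alone is the correct invariant.

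**Example 4.** Let $V=R^d$, $2\le e\le d$, and $f_*=-(z_{e+1}^2+\dots+z_d^2)$. Apply Lemma 9 to
$$\gamma(\sigma)=(1/\sigma,\ \sin\alpha_2\sigma,\dots,\sin\alpha_e\sigma,\ 0,\dots,0),$$
with rationally independent $\alpha_j$. The resulting limit set is a cube of dimension $e-1$, and $\delta=e$ at each of its points. So the bound in Theorem 8 is attained for every $e$ and $d$.

## 6. Concluding Remark

For smooth problems, the isolation hypothesis in Tanabe's convergence theorem can be replaced by the condition $\delta\le1$ at a single limit point, and the conclusion strengthens to finite length. Up to nullity three, no weaker condition on the Taylor series guarantees convergence. For nullity four or more, we have proved sufficiency but have not determined exactly which series guarantee convergence. The proofs use $C^\infty$ data and do not cover the $C^2$ class of [17].

## References

[1] Absil, P.-A. and K. Kurdyka, "On the Stable Equilibrium Points of Gradient Systems," *Systems Control Lett.*, **55** (2006), 573–577.

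[2] Absil, P.-A., R. Mahony and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM J. Optim.*, **16** (2005), 531–547.

[3] Allibhoy, A. and J. Cortés, "Control Barrier Function Based Design of Gradient Flows for Constrained Nonlinear Programming," arXiv:2204.01930.

[4] Anagnostides, I., I. Panageas, N. Patris and T. Sandholm, "Follow the Regularized Leader Does Not Converge in Constrained Optimization," arXiv:2610.35004.

[5] Bär, C., "Zero Sets of Solutions to Semilinear Elliptic Systems of First Order," *Invent. Math.*, **138** (1999), 183–202.

[6] Bochnak, J. and S. Łojasiewicz, "A Converse of the Kuiper–Kuo Theorem," *Lecture Notes in Mathematics*, **192**, Springer, 1971, 254–261.

[7] Bolte, J., A. Daniilidis, O. Ley and L. Mazet, "Characterizations of Łojasiewicz Inequalities: Subgradient Flows, Talweg, Convexity," *Trans. Amer. Math. Soc.*, **362** (2010), 3319–3363.

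[8] D'Acunto, D. and K. Kurdyka, "Bounding the Length of Gradient Trajectories," *Ann. Polon. Math.*, **127** (2021), 13–50.

[9] Hale, J. K. and G. Raugel, "Convergence in Gradient-like Systems with Applications to PDE," *Z. Angew. Math. Phys.*, **43** (1992), 63–124.

[10] Huneke, C. and I. Swanson, *Integral Closure of Ideals, Rings, and Modules*, Cambridge University Press, 2006.

[11] Hurewicz, W. and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[12] Kurdyka, K., "On Gradients of Functions Definable in o-minimal Structures," *Ann. Inst. Fourier*, **48** (1998), 769–783.

[13] Łojasiewicz, S., "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, 115–117.

[14] Malgrange, B., *Ideals of Differentiable Functions*, Oxford University Press, 1966.

[15] Palis, J. and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, 1982.

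[16] Ruiz, J. M., *The Basic Theory of Power Series*, Vieweg, 1993.

[17] Tanabe, K., "An Algorithm for the Constrained Maximization in Nonlinear Programming," *J. Operations Research Soc. of Japan*, **17**, 4 (1974).
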